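# An order-optimal viscosity algorithm for linearly coupled proximity operators and a classification of the possible rates

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study the fixed point problem $z=W(R_1z_1,\dots,R_mz_m)$, where $W$ is a known real $m\times m$ matrix of norm at most one and the $R_i$ are reflected proximity operators of unknown convex functions on an infinite-dimensional Hilbert space. Methods are deterministic, and only evaluations of the proximity operators, with a fixed step size, are counted. For every $W$, either linear convergence is attainable, or the best worst-case residual after $N$ evaluations has exact order $N^{-p}$ with $p$ rational. An inertial viscosity algorithm attains this order and converges strongly. We characterize the matrices for which the order $N^{-2}$ can be reached. For all other matrices $p\le 4/3$, and every rational $p\in[1,4/3]$ occurs. As an application, a fixed point of any operator built from proximal steps and short gradient steps by compositions and convex combinations can be approximated with residual $o(N^{-2})$, provided that one exists.

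*2020 Mathematics Subject Classification.* 47J25, 47H10, 65K05, 90C60.

*Key words and phrases.* Proximity operators, fixed points, viscosity approximation, inertial methods, strong convergence, oracle complexity.

## 1. INTRODUCTION

A standard way to restore an image from a blurred and noisy observation $y$ is to minimize $\frac12\|y-Bx\|_2^2+\lambda\|x\|_1$. This is a special case of

$$\min_x\ \{f(x)+h(x)\},\tag{1.1}$$

where $f,h$ are convex and $\nabla f$ is $L$-Lipschitz. The solutions are the fixed points of the forward-backward operator $\operatorname{prox}_{ch}(I-c\nabla f)$ [16]. An inertial step improves the rate of the objective values from $O(1/N)$ to $O(1/N^2)$ [4, 20], while a viscosity step gives strong convergence [18].

Jailoka, Suantai and Hanjing [9] combined the two devices for a family of nonexpansive operators $T_n$ and a contraction $g$:

$$\begin{cases}w_n=x_n+\theta_n(x_n-x_{n-1}),\\ z_n=(1-\gamma_n)T_nw_n+\gamma_ng(w_n),\\ x_{n+1}=(1-\beta_n)T_nw_n+\beta_nT_nz_n.\end{cases}\tag{1.2}$$

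They proved strong convergence, specialized the $T_n$ to forward-backward operators, and supported the speed of the method by experiments. Their scheme composes and averages proximal and gradient steps, and operators obtained in this way need not come from any objective function. This raises the question of which fixed point problems built from such steps can be accelerated, and by how much.

A gradient step with $0<c\le1/L$ is itself a proximity operator. We therefore pose the question for the following problem.

**Problem 1.1.** Let $W$ be a real $m\times m$ matrix with spectral norm $\|W\|\le1$. Let $f_1,\dots,f_m$ be proper lower semicontinuous convex functions on a real Hilbert space $\mathcal H$, and put $R_i=2\operatorname{prox}_{f_i}-I$. Find a fixed point of the nonexpansive operator

$$T:\mathcal H^m\to\mathcal H^m,\qquad (Tz)_i=\sum_{j=1}^mW_{ij}R_jz_j .\tag{1.3}$$

Section 4 shows that this covers (1.1), sums of two subdifferentials, cycles of periodic projections, and all compositions and convex combinations of proximity operators.

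A *round* is one evaluation of each $\operatorname{prox}_{f_i}$, at points chosen by the method. We consider deterministic methods that know $W$ and see the $f_i$ only through these evaluations. Other computations are not counted. Let $N_W(\varepsilon)$ be the least number of rounds after which some such method returns a point with

$$\|z-Tz\|\le\varepsilon\operatorname{dist}(0,\operatorname{Fix}(T))$$

whenever $\operatorname{Fix}(T)\neq\emptyset$. Counting single evaluations changes this number by a factor of at most $m$.

Two cases are well understood. For a general nonexpansive operator, Halpern's iteration has residual $O(1/N)$ [15], which is optimal [22]. For (1.1), the optimal order of the residual is $1/N^2$ [10, 12, 19]. Strong convergence together with accelerated objective values for (1.1) was recently obtained in [14, 25]. Related results include tight bounds for minimizing sums with proximal oracles [27], acceleration of the gradient part of a variational inequality [7], local linear rates governed by the spectrum of a Jacobian [1], and the synthesis of gradient methods by matrix inequalities [24]. We know of no earlier result that determines the order of $N_W$ for a general coupling.

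Our answer involves the following condition, in which $\|b\|_D^2=\sum_i d_ib_i^2$.

> **(A)** There are a positive diagonal matrix $D$ and a diagonal matrix $S$ with entries $\pm1$ such that $\|Wb\|_D\le\|b\|_D$ for all $b\in\mathbb R^m$, with equality only if $Wb=Sb$.

**Theorem 1.1.** *Let $\mathcal H$ be infinite-dimensional. Every $W$ with $\|W\|\le1$ has an exponent $\sigma(W)$ with the following properties as $\varepsilon\to0$, where the implied constants depend on $W$.*

1. *If $\sigma(W)=0$, then $N_W(\varepsilon)=O(\log(1/\varepsilon))$. Otherwise $N_W(\varepsilon)=\Theta(\varepsilon^{-\sigma(W)})$, and a strongly convergent viscosity algorithm attains this order.*
2. *$\sigma(W)\le1/2$ if and only if (A) holds.*
3. *As $m$ and $W$ vary, the set of values of $\sigma(W)$ is exactly*
$$\{0\}\cup\{1/2\}\cup\big(\mathbb Q\cap[3/4,1]\big).$$

Thus no coupling has an optimal rate strictly between $N^{-2}$ and $N^{-4/3}$, whereas the optimal exponents are dense between $N^{-4/3}$ and $N^{-1}$.

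Several ideas in the proof have earlier sources. Diagonal scalings and dissipation inequalities come from robust control [13, 21]. Our inner method is a Peaceman-Rachford iteration [16] with balanced step sizes (compare [8]) and an extrapolation like that in the primal-dual view of Nesterov's method [11]. The recursion that removes logarithms is related to accumulative regularization [10]. The lower bound adapts the chains and resisting oracles of [19, 20]. The fractional exponents arise as in Sturm's error bounds for matrix inequalities [26], and the examples use sets of midpoints as in [23].

Section 2 introduces a finite-dimensional quantity, the margin of $W$. Section 3 gives the algorithms and shows that the margin determines the complexity. Section 4 contains the examples and applications.

## 2. PRELIMINARIES

We write $\operatorname{prox}z=(\operatorname{prox}_{f_i}z_i)_i$ and $Rz=(R_iz_i)_i$. Scalar matrices act on $\mathcal H^m$ as in (1.3), so that $T=WR$. The notation $X\lesssim Y$ means $X\le CY$ with $C$ depending only on $W$. Standard facts of convex analysis can be found in [3].

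Every nonexpansive gradient of a convex function is a proximity operator [17]. This applies to $I-c\nabla f$ for $0<c\le1/L$. It also shows that an affine map whose linear part is self-adjoint with norm at most one is a reflected proximity operator.

For $\mu>0$ and $u\in\mathcal H^m$, put

$$F_{\mu,u}(z)=z-Tz+\mu(z-u).$$

This operator is $\mu$-strongly monotone. Its unique zero is denoted by $J_\mu u$. The map $J_\mu$ is firmly nonexpansive and fixes $\Gamma:=\operatorname{Fix}(T)$ pointwise.

**Lemma 2.1** ([6]). *If $\Gamma\ne\emptyset$, then $J_\mu u\to P_\Gamma u$ strongly as $\mu\to0$, where $P_\Gamma$ is the metric projection.*

Increments $a=z-z'$ and $b=Rz-Rz'$ satisfy $\|b_i\|\le\|a_i\|$, and hence $\|(1+\mu)a-Wb\|\ge\mu\|a\|$. The margin measures how far the first inequality can be relaxed before the second loses a factor of two.

**Definition 2.1.** Let $E$ be a Euclidean space. A pair $(a,b)\in E^m\times E^m$ is *$\delta$-admissible* if, for every $i$,

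$$\|b_i\|^2-\|a_i\|^2\le\delta\|a_i+b_i\|\|a_i-b_i\|+2\delta^2(\|a_i\|^2+\|b_i\|^2).\tag{2.1}$$

With $a=x+y$ and $b=x-y$, this reads

$$-\langle x_i,y_i\rangle\le\delta\|x_i\|\|y_i\|+\delta^2(\|x_i\|^2+\|y_i\|^2).\tag{2.2}$$

**Definition 2.2.** Let $0<\mu\le1$. A pair is *$\mu$-resonant* if

$$\|(1+\mu)a-Wb\|<\tfrac\mu2\|a\|.$$

The *margin* $\delta_W(\mu)$ is the supremum of those $\delta\in(0,1/8]$ for which no $\delta$-admissible pair, in any $E$, is $\mu$-resonant.

A pair consists of $2m$ vectors, so it is enough to take $E=\mathbb R^{2m}$.

**Lemma 2.2.** *If $\delta\le1/8$, every $\delta$-admissible pair satisfies $\|b_i\|\le(1+2\delta)\|a_i\|$. Moreover $\delta_W(\mu)\ge\mu/8$, and there is a rational number $\sigma(W)\in[0,1]$ such that*

$$\mu^{\sigma(W)}\lesssim\delta_W(\mu)\lesssim\mu^{\sigma(W)}\qquad(0<\mu\le1).$$

*Proof.* The right side of (2.1) is at most $\frac54\delta(\|a_i\|^2+\|b_i\|^2)$. This gives $\|b_i\|^2\le(1+3\delta)\|a_i\|^2$, and the first two assertions follow. The function $\delta_W$ is semialgebraic by the Tarski-Seidenberg theorem. Its Puiseux expansion [5] gives $\delta_W(\mu)\sim c\mu^\sigma$ as $\mu\to0$, with $c>0$ and $\sigma$ rational. The bounds $\mu/8\le\delta_W(\mu)\le1/8$ complete the proof. $\square$

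The next two lemmas describe the two sides of the margin. The first supplies the parameters of our algorithm, and the second supplies hard instances.

**Lemma 2.3.** *Let $0<\mu\le1$ and $\lambda=\delta_W(\mu)/4$. There are $d_i>0$ and $t_i\in[2\lambda,1/(2\lambda)]$ such that, for all $x,y\in\mathcal H^m$,*

$$\sum_id_i\Big(\langle x_i,y_i\rangle+\frac\lambda{t_i}\|x_i\|^2+\lambda t_i\|y_i\|^2\Big)+\frac{\mu^2}8\|x+y\|^2\le\|(1+\mu)(x+y)-W(x-y)\|^2.\tag{2.3}$$

*Proof.* The set $\Lambda=\{(p,q)\in[0,\frac12]^2:pq\ge\lambda^2\}$ is compact and convex. For $X,Y\ge0$,

$$\min_\Lambda\,(pX^2+qY^2)\le2\lambda XY+2\lambda^2(X^2+Y^2).\tag{2.4}$$

To see this, assume by symmetry that $X\ge Y$ and $X>0$. Take $(p,q)=(\lambda Y/X,\lambda X/Y)$ if $Y\ge2\lambda X$, and $(p,q)=(2\lambda^2,\frac12)$ otherwise.

Let $G$ be the Gram matrix of $x_1,\dots,x_m,y_1,\dots,y_m\in\mathbb R^{2m}$. It ranges over all positive semidefinite matrices of order $2m$. Put

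$$\varphi_0(G)=\|(1+\mu)(x+y)-W(x-y)\|^2-\tfrac{\mu^2}4\|x+y\|^2,$$
$$\varphi_i(G)=\langle x_i,y_i\rangle+\min_\Lambda\,(p\|x_i\|^2+q\|y_i\|^2)\qquad(1\le i\le m).$$

The function $\varphi_0$ is linear and the others are concave. If $\varphi_i\ge0$ for all $i\geq1$, then $(x+y,x-y)$ is $2\lambda$-admissible by (2.4), so $\varphi_0\ge0$. These constraints hold strictly when $x_i=y_i\ne0$. Slater's theorem therefore gives $d_i\ge0$ with $\varphi_0\ge\sum_id_i\varphi_i$ on the whole cone.

Apply the minimax theorem to $\Lambda^m$ and the matrices $G$ of trace one. It gives $(p_i,q_i)\in\Lambda$, independent of $G$, such that

$$\varphi_0(G)\ge\sum_id_i\big(\langle x_i,y_i\rangle+p_i\|x_i\|^2+q_i\|y_i\|^2\big).$$

Decrease $p_i$ until $p_iq_i=\lambda^2$, and set $t_i=q_i/\lambda$. Each bracket is at most $\frac12\|x_i+y_i\|^2$, so replacing $d_i$ by $d_i+\mu^2/4$ gives (2.3). This inequality depends only on $G$, and hence holds in every Hilbert space. $\square$

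**Lemma 2.4.** *Let $\dim E\ge2$ and $0<\delta\le1/8$, and define $\rho=e^{-\tau}$ by $\sinh\tau=3\delta$. Suppose that $a,b\in E$ satisfy (2.1). Then there is a linear map $B$ on $E$ such that*

$$(\rho B+\rho^{-1}B^*)a=b$$

*and the self-adjoint operator $(\mathsf Rz)_n=Bz_{n+1}+B^*z_{n-1}$ on $\ell^2(\mathbb N_0;E)$, where $z_{-1}=0$, has norm at most one.*

*Proof.* If $a=0$, then $b=0$ and we take $B=0$. Otherwise let $\|a\|=1$, and write $b=\beta a+\gamma a'$ with $\gamma\ge0$ and a unit vector $a'\perp a$. Put $s=3\delta$.

For orthonormal $u,v$, the map $B=\langle u,\cdot\rangle v$ gives $\|\mathsf R\|\le1$. Choose $u,v$ so that $a=u\cos\theta+v\sin\theta$ and $a'=\pm(u\sin\theta-v\cos\theta)$. Then

$$(\rho B+\rho^{-1}B^*)a=(\cosh\tau\sin2\theta)\,a\pm(s-\cosh\tau\cos2\theta)\,a'.$$

These points fill the two circles with centers $\pm sa'$ and radius $\sqrt{1+s^2}$. The condition $\|\mathsf R\|\le1$ is convex in $B$. It therefore suffices to show that $b$ lies in the convex hull of the circles, that is,

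$$\beta^2+(\gamma-s)_+^2\le1+s^2.\tag{2.5}$$

This is clear if $\Delta:=\|b\|^2-1\le0$. If $\Delta>0$, then $\|a+b\|\|a-b\|=(\Delta^2+4\gamma^2)^{1/2}\le\Delta+2\gamma$, and (2.1) yields $\Delta\le3\delta\gamma+5\delta^2$. For $\gamma\ge s$ this implies $\Delta\le2s\gamma$, which is (2.5). For $\gamma<s$ it implies $\beta^2=1+\Delta-\gamma^2\le1+9\delta^2$, which is again (2.5). $\square$

## 3. METHODS AND CONVERGENCE RESULTS

The convergence theorem uses the following hypotheses:

- $\mathcal H$ is a real Hilbert space of any dimension;
- $T$ is the operator of Problem 1.1, and $\Gamma=\operatorname{Fix}(T)\ne\emptyset$;
- $g:\mathcal H^m\to\mathcal H^m$ is a contraction with constant $k\in[0,1)$.

The first algorithm approximates $J_\mu u$. Lemma 2.3 suggests using the step size $t_i$ for $f_i$, but only the unit step is available. An inertial extrapolation makes up the difference.

---

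**Algorithm 1: Inertial Splitting Method**

**Initialization:** Take $\mu\in(0,1]$ and $u,z^0\in\mathcal H^m$. With $\lambda,t_i$ from Lemma 2.3, put
$$\alpha_i=(t_i-1)_+,\qquad\beta_i=(t_i^{-1}-1)_+,\qquad K=\lceil2^{20}/\lambda\rceil.$$
Set $x^0=\operatorname{prox}z^0$, $y^0=z^0-x^0$ and $v_i^0=x_i^0-t_iy_i^0$.

**Iterative steps:** For $n=1,\dots,K$:

**Step 1.** Solve the linear system
$$(1+\mu)(\xi^n+\eta^n)-W(\xi^n-\eta^n)=\mu u,\qquad\xi_i^n-t_i\eta_i^n=v_i^{n-1}.$$

**Step 2.** Compute
$$z_i^n=\frac{\xi_i^n+t_i\eta_i^n+\alpha_ix_i^{n-1}+t_i\beta_iy_i^{n-1}}{\max\{1,t_i\}},\qquad x^n=\operatorname{prox}z^n,\qquad y^n=z^n-x^n.$$

**Step 3.** Compute
$$\hat x_i^n=x_i^n+\alpha_i(x_i^n-x_i^{n-1}),\qquad\hat y_i^n=y_i^n+\beta_i(y_i^n-y_i^{n-1}),\qquad v_i^n=\hat x_i^n-t_i\hat y_i^n.$$

**Output:** $\bar z=K^{-1}\sum_{n=1}^K(\xi^n+\eta^n)$.

---

Step 1 is a $2m\times2m$ system with scalar coefficients. It is nonsingular, because (2.3) forces every solution of the homogeneous system to vanish.

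**Lemma 3.1.** *The output of Algorithm 1 satisfies $\mu\|\bar z-J_\mu u\|\le2^{-9}\|F_{\mu,u}(z^0)\|$.*

*Proof.* Put $z^*=J_\mu u$, $x^*=\operatorname{prox}z^*$, $y^*=z^*-x^*$ and $v_i^*=x_i^*-t_iy_i^*$. With $f_i^*$ the conjugate of $f_i$, define

$$A_i^n=f_i(x_i^n)-f_i(x_i^*)-\langle y_i^*,x_i^n-x_i^*\rangle,\qquad B_i^n=f_i^*(y_i^n)-f_i^*(y_i^*)-\langle x_i^*,y_i^n-y_i^*\rangle.$$

Since $y_i^n\in\partial f_i(x_i^n)$ and $y_i^*\in\partial f_i(x_i^*)$, both numbers are nonnegative and their sum is $\langle x_i^n-x_i^*,y_i^n-y_i^*\rangle$. As $\alpha_i\beta_i=0$, the subgradient inequalities for $f_i$ and $f_i^*$ give

$$\langle\hat x_i^n-x_i^*,\hat y_i^n-y_i^*\rangle\ge\alpha_i(A_i^n-A_i^{n-1})+\beta_i(B_i^n-B_i^{n-1}).\tag{3.1}$$

Because $1+\alpha_i=t_i(1+\beta_i)=\max\{1,t_i\}$, Step 2 ensures that $\hat x_i^n+t_i\hat y_i^n=\xi_i^n+t_i\eta_i^n$. Polarization then gives

$$\frac{\|v_i^n-v_i^*\|^2-\|v_i^{n-1}-v_i^*\|^2}{4t_i}=\langle\xi_i^n-x_i^*,\eta_i^n-y_i^*\rangle-\langle\hat x_i^n-x_i^*,\hat y_i^n-y_i^*\rangle.\tag{3.2}$$

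Let

$$\Phi_n=\sum_id_i\Big(\frac{\|v_i^n-v_i^*\|^2}{4t_i}+\alpha_iA_i^n+\beta_iB_i^n\Big).$$

The right side of (2.3) vanishes at $(\xi^n-x^*,\eta^n-y^*)$. Together with (3.1) and (3.2), this gives

$$\Phi_n-\Phi_{n-1}\le\sum_id_i\langle\xi_i^n-x_i^*,\eta_i^n-y_i^*\rangle\le-\frac{\mu^2}8\|\xi^n+\eta^n-z^*\|^2.$$

Next put $(x,y)=(x^0-x^*,y^0-y^*)$. We have $\langle x_i,y_i\rangle\ge0$ and $\alpha_i,\beta_i\le1/(2\lambda)$. Hence, by (2.3),

$$\Phi_0\le\sum_id_i\Big(\frac{\|x_i\|^2}{4t_i}+\frac{t_i\|y_i\|^2}4+\frac{\langle x_i,y_i\rangle}{2\lambda}\Big)\le\frac{\|F_{\mu,u}(z^0)\|^2}{2\lambda}.$$

Summing over $n$ and using convexity, we obtain $\mu^2\|\bar z-z^*\|^2\le4\|F_{\mu,u}(z^0)\|^2/(\lambda K)$. $\square$

Algorithm 1 turns a small residual into a small distance. The following recursion goes in the opposite direction.

---

**Algorithm 2: Recursive Regularization $\mathcal C_{\mu,u}(z)$**

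**If $\mu>1$:** Apply $z\mapsto(Tz+\mu u)/(1+\mu)$ five times and return the result.

**If $\mu\le1$:** Write $\mathcal M(w)=\mathcal C_{8\mu,(u+7w)/8}(w)$.

**Step 1.** Compute $z^0=\mathcal M(z)$.

**Step 2.** Run Algorithm 1 with $\mu,u,z^0$ to obtain $\bar z$.

**Step 3.** Return $\mathcal M(\bar z)$.

---

**Lemma 3.2.** *For all $\mu>0$,*

$$\|F_{\mu,u}(\mathcal C_{\mu,u}(z))\|\le\tfrac\mu8\|z-J_\mu u\|.\tag{3.3}$$

*If $\delta_W(\mu)\ge c_0\mu^\sigma$ on $(0,1]$, where $c_0>0$ and $\frac12\le\sigma\le1$, then for $\mu\le1$ Algorithm 2 uses at most $Cc_0^{-1}\mu^{-\sigma}$ rounds, with $C$ absolute.*

*Proof.* Write $F=F_{\mu,u}$ and $z^*=J_\mu u$. If $\mu>1$, then $\|Fz\|\le3\mu\|z-z^*\|$, and each of the five steps at least halves the residual. This gives (3.3).

Let $\mu\le1$, and assume (3.3) for $8\mu$. Given $w$, put

$$F'=F+7\mu(\cdot-w)=F_{8\mu,(u+7w)/8}.$$

The zero of $F'$ is the value at $w$ of a resolvent of $F$, so its distance from $w$ is at most $\|w-z^*\|$. Thus $\|F'(\mathcal Mw)\|\le\mu\|w-z^*\|$. By monotonicity of $F$,

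$$\|F(\mathcal Mw)\|\le\|F'(\mathcal Mw)-F'z^*\|\le8\mu\|w-z^*\|.$$

Using this twice and Lemma 3.1 once, we obtain (3.3), since $8\cdot2^{-9}\cdot8=1/8$.

At depth $j$ of the recursion there are $2^j$ calls of Algorithm 1, each using $O(c_0^{-1}(8^j\mu)^{-\sigma})$ rounds. These costs form a geometric series with ratio $2\cdot8^{-\sigma}\le2^{-1/2}$. The terminal calls use $O(\mu^{-1/3})$ rounds in total. $\square$

We now add the viscosity step. As in (1.2), it is followed by a step that does not involve $g$.

---

**Algorithm 3: Accelerated Viscosity Algorithm**

**Initialization:** Take $z_0\in\mathcal H^m$. Let $\ell$ be the least integer with $8^{-\ell}\le(1-k)/8$.

**Iterative steps:** For $j\ge0$, put $\mu_j=2^{-j}$ and compute
$$w_j=(\mathcal C_{\mu_j,g(z_j)})^\ell(z_j),\qquad z_{j+1}=(\mathcal C_{\mu_j,w_j})^\ell(w_j).$$

---

Let $\hat z_N$ be the last iterate $z_j$ completed within $N$ rounds.

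**Theorem 3.1.** *Suppose that $\delta_W(\mu)\ge c_0\mu^\sigma$ on $(0,1]$, where $c_0>0$ and $\frac12\le\sigma\le1$. Then $\hat z_N$ converges strongly to the unique point $z^*=P_\Gamma g(z^*)$, and*

$$\|\hat z_N-T\hat z_N\|\le CM\Big(\frac\ell{c_0N}\Big)^{1/\sigma},\qquad M=\max\Big\{\|z_0-z^*\|,\frac{4\|g(z^*)-z^*\|}{1-k}\Big\},$$

*with $C$ absolute. For each fixed instance the residual is $o(N^{-1/\sigma})$.*

*Proof.* The point $z^*$ exists and is unique because $P_\Gamma g$ is a contraction. Put $\kappa=8^{-\ell}$, $a_j=\|z_j-z^*\|$ and $b_j=\|J_{\mu_j}g(z^*)-z^*\|$. Then $b_j\le\|g(z^*)-z^*\|$, and $b_j\to0$ by Lemma 2.1. By (3.3) and strong monotonicity, $z'=(\mathcal C_{\mu,u})^\ell(z)$ satisfies

$$\mu\|z'-J_\mu u\|\le\|F_{\mu,u}(z')\|\le\kappa\mu\|z-J_\mu u\|.\tag{3.4}$$

Since $\|J_{\mu_j}g(z_j)-z^*\|\le ka_j+b_j$, it follows that

$$\|w_j-z^*\|\le(k+2\kappa)a_j+(1+\kappa)b_j.$$

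Both $\|J_{\mu_j}w_j-z^*\|$ and $\|w_j-J_{\mu_j}w_j\|$ are at most $\|w_j-z^*\|$. Hence (3.4) gives $a_{j+1}\le(1+\kappa)\|w_j-z^*\|$. Monotonicity of $I-T$ also gives

$$\|z_{j+1}-Tz_{j+1}\|\le\|F_{\mu_j,w_j}(z_{j+1})-F_{\mu_j,w_j}(z^*)\|\le(1+\kappa)\mu_j\|w_j-z^*\|.$$

By the choice of $\ell$,

$$\max\{a_{j+1},\,2^j\|z_{j+1}-Tz_{j+1}\|\}\le\tfrac{1+k}2a_j+2b_j.$$

Therefore the left side is at most $M$ and tends to zero. Finally, if $\hat z_N=z_j$, then $z_{j+1}$ is not yet complete, so $N\le C\ell c_0^{-1}2^{j\sigma}$ by Lemma 3.2. Both rate statements follow. $\square$

The next theorem shows that the margin also limits every other method.

**Theorem 3.2.** *If $\mathcal H$ is infinite-dimensional and $0<\mu\le1$, then*

$$N_W(\mu/13)+1\ge\frac1{12\,\delta_W(\mu)}.$$

*Proof.* There is nothing to prove if $\delta_W(\mu)=1/8$. Otherwise take $\delta\in(\delta_W(\mu),1/8]$ and a $\delta$-admissible, $\mu$-resonant pair $(a,b)$ with $E=\mathbb R^{2m}$. We show that $N$ rounds do not suffice if $12\delta(N+1)\le1$.

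Lemma 2.4 gives operators $\mathsf R_i$ on $X=\ell^2(\mathbb N_0;E)$ and a common $\rho\in[e^{-3\delta},1)$. The operator $\mathsf A=(1+\mu)I-W\mathsf R$ on $X^m$ satisfies $\|\mathsf A^{-1}\|\le1/\mu$. Let $\zeta=(\rho^na)_{n\ge0}$. Then

$$(\mathsf A\zeta)_n=\rho^n\big((1+\mu)a-Wb\big)\qquad(n\ge1).$$

Let $c$ agree with $\mathsf A\zeta$ at level $n=0$ and vanish at the other levels, and put $\zeta^*=\mathsf A^{-1}c$. Resonance gives $\|\zeta^*-\zeta\|\le\frac12\|\zeta\|$.

With $c'=c/(1+\mu)$, define

$$R_i(z)=\frac{\mathsf R_i(z+c_i')}{1+\mu}.$$

The contraction $WR$ has the fixed point $z^\sharp=\zeta^*-c'=W\mathsf R\zeta^*/(1+\mu)$. Thus $\|z^\sharp\|\le\frac32\|\zeta\|$. Since $\rho^{N+1}\ge3/4$, the part of $z^\sharp$ at levels greater than $N$ has norm at least

$$\big(\rho^{N+1}-\tfrac12\big)\|\zeta\|\ge\tfrac14\|\zeta\|\ge\tfrac16\|z^\sharp\|.\tag{3.5}$$

In particular $z^\sharp\neq0$.

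For a linear isometry $V:X\to\mathcal H$, the maps $VR_iV^*$ are reflected proximity operators. The corresponding $T$ is a $(1+\mu)^{-1}$-contraction with fixed point $Vz^\sharp$. We choose $V$ level by level while the method runs. Level $0$ is chosen arbitrarily. Once the queries of round $n$ are known, we map level $n$ onto a subspace orthogonal to all earlier levels and to all queries so far. Then $V^*$ sends these queries into the levels below $n$. The answers involve only the levels up to $n$, so later choices do not change them.

After round $N$, choose the remaining levels orthogonal also to the components of the output $z$. By (3.5),

$$\|z-Tz\|\ge\frac\mu{1+\mu}\|z-Vz^\sharp\|\ge\frac\mu{12}\operatorname{dist}(0,\operatorname{Fix}(T))>0.$$

The method therefore fails at accuracy $\mu/13$. Letting $\delta\downarrow\delta_W(\mu)$ finishes the proof. $\square$

It remains to locate the exponent. For $b\in E^m$ put

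$$Q_i(b)=\|(Wb)_i\|^2-\|b_i\|^2,$$

so that $\sum_iQ_i\le0$. Call $b$ *neutral* if $Q_i(b)=0$ for every $i$.

**Theorem 3.3.** *Let $\|W\|\le1$.*

1. *If there is no nonzero neutral vector in any $E^m$, then $\sigma(W)=0$ and $N_W(\varepsilon)=O(\log(1/\varepsilon))$. Otherwise $\sigma(W)\ge1/2$.*
2. *If (A) holds, then $\sigma(W)\le1/2$.*
3. *If (A) fails, then $\sigma(W)\ge3/4$.*

*Proof of (1).* If $a=Wb$ and $\|b_i\|\le\|a_i\|$ for all $i$, then $b$ is neutral. In the absence of nonzero neutral vectors, compactness therefore gives $c,\delta_0>0$ such that $\|a-Wb\|\ge c\|a\|$ for all $\delta_0$-admissible pairs. Hence $\delta_W(\mu)\ge\delta_0$ for $\mu\le c/2$, and $\sigma(W)=0$.

Applied to increments, the same inequality gives $c\|z-z^*\|\le\|z-Tz\|$ for $z^*\in\Gamma$. Use Theorem 3.1 with $\sigma=1$, $c_0=1/8$ and $g\equiv z_0$. A fixed number of rounds then halves the distance to $z^*$, and restarting gives the logarithmic bound.

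If $b\ne0$ is neutral, then $(Wb,(1+\mu)b)$ is $\mu$-resonant and $\sqrt\mu$-admissible. Thus $\sigma(W)\ge1/2$.

*Proof of (2).* Normalize $D\le I$. The form $\|b\|_D^2-\|Wb\|_D^2$ is positive semidefinite and its kernel lies in that of $W-S$. So for some $c_1>0$,

$$\|b\|_D^2-\|Wb\|_D^2\ge c_1\|(W-S)b\|^2.\tag{3.6}$$

This extends to $b\in E^m$ coordinate by coordinate. Let $\delta=c\sqrt\mu$ with $c\le1/8$, and suppose that $(a,b)$ is $\delta$-admissible and $\mu$-resonant with $\|a\|=1$. Then $\|b\|\le2$ and $\|a-Wb\|\le2\mu$. With $\omega=\|a-Sb\|$, (2.1) and the Cauchy-Schwarz inequality give

$$\sum_i(\|b_i\|^2-\|a_i\|^2)_+\le3\delta\omega+10\delta^2.\tag{3.7}$$

By (3.6) and (3.7), $\omega^2\lesssim\mu+\delta\omega+\delta^2$, so $\omega\lesssim\sqrt\mu$. Now (3.7) gives $\|b\|^2-1\lesssim c\mu$. For small $c$ we obtain $\|b\|\le1+\mu/2$, which contradicts resonance. Hence $\delta_W(\mu)\ge c\sqrt\mu$, where $c$ depends only on $c_1$.

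*Proof of (3).* The proof has four steps.

**Step 1: two subspaces.** Let $\mathcal P$ be a partition of $\{1,\dots,m\}$. Call $b\in E^m$ *$\mathcal P$-neutral* if $Q_C(b):=\sum_{i\in C}Q_i(b)=0$ for every block $C$. Define the *span* of $b$ as $\{(\langle b_i,h\rangle)_i:h\in E\}\subset\mathbb R^m$, and let $Z(\mathcal P)$ be the sum of the spans of all $\mathcal P$-neutral vectors. Taking an orthogonal direct sum, we find one $\mathcal P$-neutral vector whose span is $Z(\mathcal P)$. We call it *full*. Since $\|Wb\|=\|b\|$ implies $W^{\mathsf T}Wb=b$, we have $W^{\mathsf T}W=I$ on $Z(\mathcal P)$.

For a subspace $Z$, let $\mathcal A(Z)$ be the set of diagonal matrices $D$ such that $DZ\subset Z$ and $WD=DW$ on $Z$. This is an algebra containing $I$. It therefore consists of the diagonal matrices that are constant on the blocks of some partition.

Let $b$ be full for $\mathcal P$, and let $D=\operatorname{diag}(d_i)$ be constant on the blocks of $\mathcal P$. With $Q_i(\cdot,\cdot)$ the symmetric bilinear form of $Q_i$, we claim that

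$$\sum_id_iQ_i(b,\cdot)=0\iff D\in\mathcal A(Z(\mathcal P)).\tag{3.8}$$

The left side says that $W^{\mathsf T}DWb=Db$. Neutrality gives $\|DWb\|=\|Db\|$, so in this case $W^{\mathsf T}$ preserves the norm of $DWb$. Hence $DWb=WW^{\mathsf T}DWb=WDb$. Then $Q_i(Db)=d_i^2Q_i(b)$, so $Db$ is $\mathcal P$-neutral, and the right side follows. Conversely, the right side gives $W^{\mathsf T}DWb=W^{\mathsf T}WDb=Db$.

Let $Z_0$ be the subspace of the partition into singletons. Let $\mathcal P_1$ be the partition of $\mathcal A(Z_0)$, and put $Z_1=Z(\mathcal P_1)\supset Z_0$. Choose corresponding full vectors $b^0\in E_0^m$ and $b^1\in E_1^m$. Call an index $i$ *critical* if, for some sign $\epsilon$,

$$((W+\epsilon I)b^0)_i\ne0\quad\text{and}\quad((W-\epsilon I)b^1)_i\ne0.\tag{3.9}$$

This depends only on the spans $Z_0$ and $Z_1$.

**Step 2: if no index is critical, then (A) holds.** Fix $i$. If $b_i^0=(Wb^0)_i=0$, then $\{i\}$ is a block of $\mathcal P_1$. Otherwise the first condition in (3.9) holds for some sign $\epsilon_i$, and therefore $(Wv)_i=\epsilon_iv_i$ on $Z_1$. In both cases $Q_i(b^1)=0$. Thus $b^1$ is neutral, $Z_1=Z_0$, and $W$ agrees on $Z_0$ with a diagonal sign matrix $S$.

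By (3.8), each form $Q_C$ with $C\in\mathcal P_1$ has $Z_0$ in its kernel. If $b\ne0$ has span in $Z_0^\perp$, then some $Q_C(b)$ is negative, since otherwise $b$ would be $\mathcal P_1$-neutral. Apply the minimax theorem to the Gram matrices of trace one of such vectors. It gives a convex combination of the $Q_C$ that is negative definite on $Z_0^\perp$. Adding $\sum_iQ_i$ makes all weights positive. The resulting form $\sum_id_iQ_i$ is nonpositive and vanishes only on $Z_0$, which proves (A).

It now suffices to show, by induction on $m$, that a critical index $i$ forces $\delta_W(\mu)\lesssim\mu^{3/4}$.

**Step 3: reduction to one block.** Let $C$ be the block containing $i$ in the partition of $\mathcal A(Z_0)\cap\mathcal A(Z_1)$. Suppose that $C$ is a proper subset, and let $W_C$ be the principal submatrix on $C$. The coordinate projection onto $C$ lies in both algebras. Hence $W_C(b^j|_C)=(Wb^j)|_C$ for $j=0,1$, and $b^0|_C$ is neutral for $W_C$. Conversely, a neutral vector of $W_C$, extended by zero, is neutral for $W$ because $\|W\|\le1$.

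So the space $Z_0$ of $W_C$ is $Z_0|_C$, and a diagonal matrix lies in its algebra exactly when its extension by zero lies in $\mathcal A(Z_0)$. The partition $\mathcal P_1$ of $W_C$ therefore consists of the old blocks contained in $C$, and $b^1|_C$ is neutral for that partition. Thus $i$ is critical for $W_C$.

An admissible resonant pair for $W_C$ extends to one for $W$ by putting $b_l=0$ and $a_l=(Wb)_l/(1+\mu)$ for $l\notin C$. Hence $\delta_W\le\delta_{W_C}$, and the induction hypothesis applies.

**Step 4: the case $\mathcal A(Z_0)\cap\mathcal A(Z_1)=\mathbb RI$.** Write $Q=(Q_l)_l$, and define $L_j:E_j^m\to\mathbb R^m$ by $L_jb=2Q(b^j,b)$ for $j=0,1$. Identify diagonal matrices with vectors. By (3.8),

$$(\operatorname{ran}L_0)^\perp=\mathcal A(Z_0),\qquad\operatorname{ran}L_0+\operatorname{ran}L_1=\Big\{r\in\mathbb R^m:\sum_lr_l=0\Big\}.$$

Since $Q(b^1)\perp\mathcal A(Z_0)$, there is $b^2\in E_0^m$ with $L_0b^2=-Q(b^1)$. Next choose $b^3\in E_1^m$ and $b^4\in E_0^m$ so that all coordinates of $Q(b^2)+L_1b^3+L_0b^4$ other than the $i$th equal $1$. In $(E_0\oplus E_1)^m$, set

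$$b(\phi)=b^0+\phi b^1+\phi^2b^2+\phi^3b^3+\phi^4b^4.$$

As $\phi\to0$, we have $Q_l(b(\phi))=\phi^4+O(\phi^6)$ for $l\ne i$, and $Q_i(b(\phi))=O(\phi^4)$.

Put $\mu=c\phi^4$, $a=Wb(\phi)$ and $b=(1+\mu)b(\phi)$. For small $\phi$ this pair is $\mu$-resonant. If $c>0$ is a sufficiently small constant, then $\|b_l\|\le\|a_l\|$ for $l\ne i$. At the index $i$ we have $\|b_i\|^2-\|a_i\|^2\lesssim\phi^4$. The $E_0$ and $E_1$ components, together with (3.9), give $\|a_i+\epsilon b_i\|\gtrsim1$ and $\|a_i-\epsilon b_i\|\gtrsim\phi$. The pair is therefore $O(\phi^3)$-admissible, and $\delta_W(\mu)\lesssim\mu^{3/4}$. $\square$

Theorem 3.3 proves part (2) of Theorem 1.1 and shows that $\sigma(W)$ belongs to the set in part (3). It also covers the case $\sigma(W)=0$ of part (1). If $\sigma(W)>0$, part (1) follows from Lemma 2.2, Theorem 3.2, and Theorem 3.1 with $z_0=0$ and $g\equiv0$.

**Remark 3.1.** The parameters $t_i$ depend only on $W$ and $\mu$. In the notation of the proof of Lemma 2.3, finding them is a semidefinite feasibility problem in $d_i$, $d_ip_i$ and $d_iq_i$, whose size depends only on $m$. The numerical constants in the algorithms were chosen to keep the proofs short, and we make no claim about practical performance.

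## 4. EXAMPLES AND APPLICATIONS

We first complete the proof of Theorem 1.1.

**Theorem 4.1.** *Every number in $\{0,\frac12\}\cup(\mathbb Q\cap[\frac34,1])$ equals $\sigma(W)$ for some $W$ with $\|W\|\le1$.*

*Proof.* By Theorem 3.3, the $1\times1$ matrices $0$ and $1$ have exponents $0$ and $1/2$. For

$$W=\begin{pmatrix}0&1\\1&0\end{pmatrix}\tag{4.1}$$

and orthonormal $e_1,e_2$, the pair $a=(e_1,e_2)$, $b=(1+\mu)(e_2,e_1)$ is $\mu$-resonant and $2\mu$-admissible. So this matrix has exponent $1$.

Each remaining value can be written as $\sigma=1-r/(2n)$ with integers $r\ge3$ and $n\ge2r$.

**Construction.** Put $r^-=0$ and $r^+=2r$, and put $j^\pm=j\pm1$ for $r<j<n$. Each $j$ with $r\le j<n$ is then the midpoint of $j^-$ and $j^+$. Take real variables $h=(h_*,h_0,h_r,h_{r+1},\dots,h_n)$. For each such $j$ and each pair of signs $\alpha,\beta$, introduce an index $i=(j,\alpha,\beta)$ with

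$$x_i(h)=h_{j^-}+\alpha h_j,\qquad y_i(h)=\beta(\alpha h_j-h_{j^+}).$$

Add two *terminal* indices, one for each sign $\alpha$, with $x_i(h)=\alpha h_*+h_n$ and $y_i(h)=-h_n$. Then $\sum_ix_i(h)y_i(h)=-2h_n^2$, so $\|x(h)+y(h)\|\le\|x(h)-y(h)\|$. In particular $h\mapsto x(h)-y(h)$ is injective. Define

$$W\big(x(h)-y(h)\big)=x(h)+y(h),$$

and let $W$ vanish on the orthogonal complement of these vectors. Then $\|W\|\le1$. The same formulas apply when the variables take values in $E$.

**Lower bound for the margin.** Let $\delta=c\mu^\sigma$ with $c\le1/8$. Suppose that $(a,b)=(x+y,x-y)$ is $\delta$-admissible and $\mu$-resonant, with $\|a\|=1$. Decompose $b=x(h)-y(h)+b'$ orthogonally, and put $\nu=(\mu+\delta\|y\|)^{1/2}\lesssim1$. By (2.2), $-\langle x_i,y_i\rangle\lesssim\nu^2$ for all $i$. Since $\|a-Wb\|\le2\mu$,

$$8\|h_n\|^2+\|b'\|^2=\|b\|^2-\|Wb\|^2\lesssim\nu^2.$$

Consequently $x=x(h)+O(\nu)$ and $y=y(h)+O(\nu)$.

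Put $H_j=\|h_j\|+\nu$. Adding the inequalities for the two indices $(j,\pm1,-1)$ gives

$$\|h_j\|^2-\langle h_{j^-},h_{j^+}\rangle\lesssim\nu(H_{j^-}+H_j+H_{j^+}).$$

Hence $H_j^2\lesssim H_{j^-}H_{j^+}$ for $r\le j<n$, while $H_0\lesssim1$ and $H_n\lesssim\nu$. The numbers $p_j=\log(H_j\nu^{-j/n})$ thus satisfy, for some constant $C>0$,

$$p_j\le C+\tfrac12(p_{j^-}+p_{j^+}),\qquad p_0,p_n\le C.$$

Since $\frac12((j^-)^2+(j^+)^2)\ge j^2+1$, the maximum of $p_j+2Cj^2$ is attained at $0$ or $n$. Therefore $H_j\lesssim\nu^{j/n}$.

Now $y(h)$ involves only $h_r,\dots,h_n$, so $\|y\|\lesssim\nu^{r/n}$. This gives $\nu^2\lesssim\mu+\mu^\sigma\nu^{r/n}$, and hence $\nu^2\lesssim\mu$. Summing (2.2) over $i$, we find

$$\|b\|^2-1\lesssim\delta\mu^{r/(2n)}+\delta^2\lesssim c\mu.$$

For small $c$ this contradicts resonance. Thus $\delta_W(\mu)\gtrsim\mu^\sigma$.

**Upper bound for the margin.** For a small $\theta>0$, choose unit vectors $u_*,u_0,u_r,\dots,u_n$ with $\langle u_{j^-},u_{j^+}\rangle=\theta$ for $r\le j<n$ and all other pairs orthogonal. Because $r\ge3$, we have $u_j\perp u_{j^\pm}$. Choose $c_j>0$ with $c_0=c_n=1$ and $c_j^2=\theta c_{j^-}c_{j^+}$. This is a square linear system for the $\log c_j$, and it is nonsingular by the maximum principle.

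For small $\eta,\phi>0$, put

$$h_j=c_j\phi^ju_j,\qquad h_*=\eta u_*,\qquad\mu=\phi^{2n}/\eta^2.$$

Let $b^0=x(h)-y(h)$ and $a=Wb^0$. At every nonterminal index we have $\langle x_i(h),y_i(h)\rangle=0$, so $\|b_i^0\|=\|a_i\|$. Obtain $b$ from $b^0$ by two changes:

- At the four indices with $j=r$, multiply $b_i^0$ by $1+\mu$.
- At the terminal indices, rescale $b_i^0=\alpha h_*+2h_n$ to the norm $\|a_i\|=\eta$. This moves it by at most $2\mu\eta$.

Then $\|a\|\ge1$ and

$$\|(1+\mu)a-Wb\|\le\|(1+\mu)b^0-b\|\lesssim\mu(\eta+\phi^r).$$

Fix $\eta$ so small that the pair is $\mu$-resonant for all small $\phi$. Only the four indices with $j=r$ have $\|b_i\|>\|a_i\|$. There $\|b_i\|^2-\|a_i\|^2\lesssim\mu$, $\|a_i+b_i\|\gtrsim1$ and $\|a_i-b_i\|\gtrsim\phi^r$. Hence $\delta_W(\mu)\lesssim\mu\phi^{-r}\lesssim\mu^\sigma$. $\square$

For the matrix (4.1), the equation $z=Tz$ says that $x_1=x_2$ and $y_1+y_2=0$, where $x=\operatorname{prox}z$ and $y=z-x$. This is the inclusion $0\in\partial f_1(x_1)+\partial f_2(x_1)$, so the optimal order of its residual is $1/N$. Coupling the proximity operators themselves, without reflections, behaves differently.

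**Corollary 4.1.** *Let $P$ be a real $m\times m$ matrix with $\|P\|\le1$, and suppose that $z=P\operatorname{prox}z$ has a solution. For $W=(2I-P)^{-1}P$, the solution set is $\Gamma$, and Algorithm 3 converges strongly to $z^*=P_\Gamma g(z^*)$ with*

$$\|\hat z_N-P\operatorname{prox}\hat z_N\|\le C\ell^2M/N^2.$$

*Here $C$ is absolute, and in particular independent of $m$ and $P$. For each fixed instance the residual is $o(N^{-2})$. If $1$ is an eigenvalue of $P$, then $\sigma(W)=1/2$.*

*Proof.* If $a=Wb$, then $a=P(a+b)/2$, so $\|a\|\le\frac12\|a+b\|$. Squaring and rearranging gives $\|b\|^2-\|a\|^2\ge\frac12\|a-b\|^2$. Thus $\|W\|\le1$, and (3.6) holds with $D=S=I$ and $c_1=\frac12$. It follows that $\delta_W(\mu)\ge c\sqrt\mu$ with $c$ absolute. Since

$$z-P\operatorname{prox}z=\tfrac12(2I-P)(z-Tz),$$

Theorem 3.1 gives the convergence statements. A fixed vector of $P$ is fixed by $W$, and hence neutral. The last assertion follows from Theorem 3.3. $\square$

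We can now treat the operators that motivated Problem 1.1.

**Corollary 4.2.** *Let $U:\mathcal H\to\mathcal H$ be given by a known finite expression formed by compositions and convex combinations of the identity, proximity operators, and gradient steps $I-c\nabla f$, where $f$ is convex, $\nabla f$ is $L$-Lipschitz and $0<c\le1/L$. Suppose that the steps can be evaluated separately and that $\operatorname{Fix}(U)\ne\emptyset$. Then, with $N$ evaluations of each step, one can compute points $u_N$ that converge strongly to a fixed point of $U$ and satisfy*

$$\|u_N-Uu_N\|=o(N^{-2}).$$

*Proof.* Discard the terms of weight zero and regard the gradient steps as proximity operators. Number the $m$ occurrences of proximity operators in the order of evaluation. We may assume that $m\ge1$. Then $Uu$ is computed by convex combinations

$$z_i=\theta_{i0}u+\sum_{1\le j<i}\theta_{ij}x_j,\qquad x_i=\operatorname{prox}_{f_i}z_i,\qquad Uu=\theta_0u+\sum_{j=1}^m\theta_jx_j,$$

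with $\theta_0<1$. Substituting

$$u=(1-\theta_0)^{-1}\sum_{j=1}^m\theta_jx_j\tag{4.2}$$

turns $u=Uu$ into $z=P\operatorname{prox}z$ with a row-stochastic matrix $P$. Every occurrence depends on the input and contributes to the output, so $P$ is irreducible.

Let $\pi$ be its stationary distribution. By Jensen's inequality, $\sum_i\pi_i\|(Px)_i\|^2\le\sum_i\pi_i\|x_i\|^2$. Multiply the $i$th variable by $\sqrt{\pi_i}$ and replace $f_i$ by $\pi_if_i(\cdot/\sqrt{\pi_i})$. This only rescales the input and output of each proximity operator, and it makes the matrix nonexpansive. Corollary 4.1 now applies.

Given $z$ in the original variables, put $x=\operatorname{prox}z$ and define $u$ by (4.2). By induction on $i$, the $i$th value in the evaluation of $Uu$ differs from $x_i$ by at most $\sum_{j\le i}\|(z-Px)_j\|$. Hence $\|u-Uu\|\le\sum_j\|(z-Px)_j\|$. Since $u$ depends continuously on $z$, the result follows. $\square$

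**Remark 4.1.** The steps need not have a common fixed point. For example, $U$ may be a composition of projections onto three or more closed convex sets with empty intersection, provided that a cycle exists. No functional characterizes such cycles as minimizers for all choices of the sets [2], yet their residual can be reduced at Nesterov's rate. The corollary also covers $(1-\beta)T_1+\beta T_2T_1$, the pattern of (1.2), for forward-backward operators $T_1,T_2$ of unrelated problems with $c\le 1/L$.

**Remark 4.2.** For (1.1), and in particular for the image restoration model, take $U=\operatorname{prox}_{ch}(I-c\nabla f)$ with $c\le1/L$. For a minimizer $u^*$, the basic inequality of [4] gives

$$(f+h)(Uu)-\min(f+h)\le c^{-1}\|u-Uu\|\|u-u^*\|.$$

We recover strong convergence together with objective error $o(N^{-2})$, as obtained by other means in [14, 25].

TABLE 1. Best worst-case residual after $N$ rounds, for infinite-dimensional $\mathcal H$.

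| Coupling | $\sigma(W)$ | Residual |
|---|---|---|
| No nonzero neutral vector | $0$ | $O(e^{-cN})$ |
| $z=P\operatorname{prox}z$, where $P$ is nonexpansive with eigenvalue $1$ | $1/2$ | $\Theta(N^{-2})$ |
| The matrices of Theorem 4.1 | $1-r/(2n)$ | $\Theta(N^{-2n/(2n-r)})$ |
| Sum of two subdifferentials, matrix (4.1) | $1$ | $\Theta(N^{-1})$ |

## 5. CONCLUSION

For proximity operators coupled by a nonexpansive scalar matrix, the margin of the matrix determines how far the fixed point problem can be accelerated. An inertial viscosity algorithm converges strongly and attains the optimal order whenever that order is sublinear. Condition (A) decides whether the order $N^{-2}$ can be reached, and it holds for the systems that arise from compositions and convex combinations of proximal and short gradient steps. When it fails, the optimal order is $N^{-p}$ with a rational $p\in[1,4/3]$, and each such $p$ occurs.

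The lower bounds concern deterministic methods, fixed proximal step sizes and infinite-dimensional spaces. Randomized methods, freely chosen step sizes, and couplings by unknown linear operators are not treated here.
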